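\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{remark}{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\LARGE\bf Cascading Risk under Gaussian Ambiguity in Multi-Agent Rendezvous: A Short Proof by Symmetrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When one agent in a rendezvous task drifts away from the group, the expected deviations of the other agents change as well. Pandey and Motee gave a closed form for this conditional expectation and used it to express the distributionally robust cascading risk over an ambiguity set of centered Gaussian laws. We give a shorter, self-contained proof of their theorem. A sign flip replaces the deviation of the second agent by the larger of two independent half-normal variables. The one-dimensional Gaussian tail mean then yields the formula, with no correlated density, integration by parts, or table of integrals. The proof applies to any nonempty family of centered Gaussian laws under which both agents have positive variance. At perfect correlation, the formula is read as a limit.
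\end{abstract}

\section{Introduction}

Teams of autonomous agents often settle on a shared quantity, such as a meeting time, by repeatedly averaging with their neighbors~\cite{olfati}. Noise and communication delay keep this agreement from being exact, and their effect on the risk of large fluctuations is studied in~\cite{somarakis}. Because the fluctuations are correlated, the failure of one agent alters the outlook for the rest of the team~\cite{liu}.

Pandey and Motee~\cite{pm-conf,pm} measure this cascading effect when the network parameters are known only approximately. Their main result, \cite[Theorem~1]{pm}, rests on an explicit formula for the mean absolute deviation of agent $j$, given that the absolute deviation of agent $i$ exceeds a threshold. We show that the symmetry of this problem reduces the formula to a short computation with independent variables.

\subsection*{Our Contributions}
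\begin{itemize}
\item We prove \cite[Theorem~1]{pm} for every failure threshold and every ambiguity set considered there. The only integrals we evaluate are the distribution function and the tail mean of a half-normal variable. The risk is defined as that theorem requires; Remark~\ref{rem:def} corrects a slip in the printed definition.
\item We identify the two terms of the formula as the contributions of two disjoint parts of the failure event.
\end{itemize}

\subsection*{Relation to Prior Work}

The proof in~\cite{pm-conf,pm} starts from the bivariate normal density, for which~\cite{pm} first proves a nonsingularity lemma. Integrating out one variable leaves two integrals of the form
\[
\int_0^\infty z\operatorname{erf}(a_1z+b_1)\,e^{-a_2z^2}\,dz,
\]
whose values are quoted from the tables in~\cite{korotkov}.

The formula can also be assembled from two first moments of a bivariate normal law over a quadrant. Rosenbaum~\cite{rosenbaum} computed such moments by direct integration, Tallis~\cite{tallis} by differentiating a truncated moment generating function (see also~\cite{manjunath}), and Kan and Robotti~\cite{kan} by a recurrence. The shortest route we know along these lines is two-dimensional Gaussian integration by parts, or Stein's identity~\cite{stein}, applied to the sign of one variable times the failure indicator of the other. That function jumps across three lines. One must therefore justify the boundary terms and evaluate them using the conditional law of each variable given the other. Our proof needs none of these steps.

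The ingredients we use are classical. The splitting of a Gaussian variable into a regression term and an independent residual is standard, and \cite{pm} combines it with the triangle inequality to bound the risk. We combine it with the familiar identity $|u+v|+|u-v|=2\max\{|u|,|v|\}$, which gives the exact value. Computing a Gaussian maximum according to which variable is larger goes back at least to Clark~\cite{clark}, and untruncated maxima of identically distributed half-normal variables are treated in~\cite{finch}. Our contribution is the use of these ingredients to prove the theorem, an argument we have not seen elsewhere.

\section{Preliminaries and Notation}

We write $\bm 1_n$ for the vector of ones and $\preceq$ for the positive semidefinite order. For an event $A$, we put $\E[W;A]=\E[W\mathbf 1_A]$. The error function is the odd function $h(x)=\frac{2}{\sqrt\pi}\int_0^x e^{-r^2}dr$.

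\vspace{0.1cm}
{\it Half-Normal Variables:} The absolute value $W$ of a centered Gaussian variable with standard deviation $s>0$ has density
\[
g_s(r)=\sqrt{\frac2\pi}\,\frac1s\,e^{-r^2/(2s^2)},\qquad r\ge0 .
\]
For every $t\ge0$,
\begin{align}
\Prob[W\le t]&=h\Big(\frac{t}{\sqrt2\,s}\Big),\label{eq:cdf}\\
\E[W;\,W>t]&=s^2g_s(t).\label{eq:tail}
\end{align}
The first identity is the definition of $h$ after rescaling. The second holds because $r\,g_s(r)=-s^2g_s'(r)$.

\section{Problem Formulation}

In the model of~\cite{pm}, the meeting times proposed by $n\ge2$ agents and their deviations from the group average obey
\[
\mathrm d\bm x_t=-L\bm x_{t-\tau}\,\mathrm dt+b\,\mathrm d\bm w_t,
\qquad
\bm y_t=\Big(I_n-\frac1n\bm 1_n\bm 1_n^\top\Big)\bm x_t .
\]
Here $\bm w_t$ is a standard Brownian motion and $b\ne0$. The matrix $L$ is the Laplacian of a connected, undirected, weighted graph, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and orthonormal eigenvectors $\bm q_k$. For $0\le\tau<\pi/(2\lambda_n)$, the vector $\bm y_t$ converges in law to a centered Gaussian vector $\bm y$ with covariance~\cite{somarakis}
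\begin{equation}\label{eq:cov}
\frac{b^2}{2}\sum_{k=2}^n\frac{\cos(\lambda_k\tau)}{\lambda_k\big(1-\sin(\lambda_k\tau)\big)}\,\bm q_k\bm q_k^\top .
\end{equation}
Let $\Sigma_0$ be this matrix at the nominal parameters. Uncertainty in a parameter $p$ (the noise level, the delay, or the edge weights) is represented in~\cite{pm} by the ambiguity set
\[
\mathcal M_p=\big\{\mathcal N(0,\Sigma)\;\big|\;(1-\varepsilon_p^-)\Sigma_0\preceq\Sigma\preceq(1+\varepsilon_p^+)\Sigma_0\big\},
\]
with $0\le\varepsilon_p^-<1$ and $\varepsilon_p^+\ge0$.

Fix agents $i$ and $j$. We need only the following property of the ambiguity set.

\begin{assumption}\label{asp:gauss}
The set $\mathcal M$ is a nonempty family of centered Gaussian laws for $\bm y$. Under each of them, $y_i$ and $y_j$ have standard deviations $\sigma_i,\sigma_j>0$.
\end{assumption}

Every $\mathcal M_p$, and every nonempty subset of it, has this property. Indeed, the coefficients in~\eqref{eq:cov} are positive, so the kernel of $\Sigma_0$ is spanned by $\bm 1_n$. The diagonal of $\Sigma_0$ is therefore positive, and so is that of any $\Sigma\succeq(1-\varepsilon_p^-)\Sigma_0$.

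\begin{definition}[Distributionally Robust Cascading Risk]\label{def:risk}
Given a tolerance $c\ge0$ and a failure level $\delta^i\ge0$, put $\bar\delta=\delta^i+c$. For $\Prob\in\mathcal M$, let
\[
\E^j_i=\E_{\Prob}\big[\,|y_j|\;\big|\;|y_i|>\bar\delta\,\big].
\]
The risk of agent $j$, given the failure of agent $i$, is
\begin{equation}\label{eq:def}
\mathcal R^j_i=\inf\Big\{\delta>0\;\Big|\;\sup_{\Prob\in\mathcal M}\E^j_i\notin(\delta+c,\infty]\Big\}.
\end{equation}
\end{definition}

\begin{remark}\label{rem:def}
The definition printed in \cite[Section~VI-B]{pm} asks for membership in the alarm zone, where \eqref{eq:def} asks for non-membership. Taken literally, that infimum can only be $0$ or $+\infty$. The statement of \cite[Theorem~1]{pm} and the discussion after it require the reading~\eqref{eq:def}: the risk is the least extra tolerance that covers the worst-case conditional mean.
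\end{remark}

\textbf{Problem Statement:} Express $\mathcal R^j_i$ through the variances and the correlation of $y_i$ and $y_j$ under the laws in $\mathcal M$.

Section~\ref{sec:prelim} states an identity for independent Gaussian variables, and Section~\ref{sec:risk} applies it to the risk. Both proofs are in the Appendix.

\section{Preliminary Results}\label{sec:prelim}

Suppose that $v$ is symmetric and independent of $u$. Averaging over the sign of $v$ turns $|u+v|$ into $\max\{|u|,|v|\}$. For Gaussian variables, the truncated mean of this maximum follows from~\eqref{eq:tail}.

\begin{lemma}\label{lem:max}
Let $u$ and $v$ be independent centered Gaussian variables with standard deviations $\alpha,\beta>0$, where $\alpha^2+\beta^2=1$. For every $t\ge0$,
\begin{equation}\label{eq:max}
\E\big[\,|u+v|;\,|u|>t\,\big]
=\alpha^2g_\alpha(t)\,\Prob\big[|v|\le t\big]+\sqrt{\frac2\pi}\int_t^\infty g_{\alpha\beta}(r)\,dr .
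\end{equation}
\end{lemma}

As the proof shows, the first term comes from the event $\{|v|\le t<|u|\}$. The second comes from the event that both $|u|$ and $|v|$ exceed $t$.

\section{Distributionally Robust Risk of Cascading Failures}\label{sec:risk}

For a law in $\mathcal M$, let $\rho$ be the correlation of $y_i$ and $y_j$, and set
\[
\rho'=\sqrt{1-\rho^2},\qquad \delta^*=\frac{\bar\delta}{\sqrt2\,\sigma_i}.
\]
With $\mathcal M=\mathcal M_p$, the following result is \cite[Theorem~1]{pm}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asp:gauss}, the risk in Definition~\ref{def:risk} is
\begin{equation}\label{eq:risk}
\mathcal R^j_i=
\begin{cases}
0,&\text{if }\ \displaystyle\sup_{\Prob\in\mathcal M}\E^j_i\le c,\\[0.6em]
\displaystyle\sup_{\Prob\in\mathcal M}\E^j_i-c,&\text{otherwise},
\end{cases}
\end{equation}
where, for each $\Prob\in\mathcal M$,
\begin{equation}\label{eq:closed}
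\E^j_i=\sqrt{\frac2\pi}\,\frac{\sigma_j}{1-h(\delta^*)}
\left[1-h\Big(\frac{\delta^*}{\rho'}\Big)+\rho\,h\Big(\frac{\rho\,\delta^*}{\rho'}\Big)e^{-(\delta^*)^2}\right].
\end{equation}
If $|\rho|=1$, the bracket is replaced by its limit $e^{-(\delta^*)^2}$.
\end{theorem}

The bracket in~\eqref{eq:closed} separates two ways in which agent $j$ can deviate. For $0<|\rho|<1$, write $y_j$ as the part $\rho\sigma_jy_i/\sigma_i$ predicted by agent $i$ plus an independent residual. When agent $i$ fails, the predicted part exceeds $|\rho|\sigma_j\bar\delta/\sigma_i$ in magnitude. The term with the exponential accounts for the outcomes in which the residual stays within this level. The term $1-h(\delta^*/\rho')$ accounts for those in which the residual exceeds it too.

\begin{remark}
Perfect correlation does occur in the model, since $y_1=-y_2$ when $n=2$. The pair then has no joint density, but the proof does not require one.
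\end{remark}

\section{Conclusion}

For centered Gaussian ambiguity sets with positive variances, the cascading risk formula of Pandey and Motee follows from a sign symmetry and the tail mean of a half-normal variable. As in their theorem, the risk is expressed as a supremum of an explicit function over the ambiguity set. The sign flip uses only the symmetry and independence of the residual, so it may also help in the study of non-Gaussian disturbances.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Put $U=|u|$ and $V=|v|$. The pairs $(u,v)$ and $(u,-v)$ have the same law, and $|u+v|+|u-v|=2\max\{U,V\}$. Hence
\begin{align*}
\E\big[\,|u+v|;\,U>t\,\big]
&=\E\big[\max\{U,V\};\,U>t\big]\\
&\overset{(a)}{=}\E[U;\,V\le t<U]+\E[U;\,t<V<U]+\E[V;\,t<U<V]\\
&\overset{(b)}{=}\alpha^2g_\alpha(t)\,\Prob[V\le t]
+\int_t^\infty\alpha^2g_\alpha(r)\,g_\beta(r)\,dr
+\int_t^\infty\beta^2g_\beta(r)\,g_\alpha(r)\,dr .
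\end{align*}
Step (a) partitions $\{U>t\}$, up to the null event $\{U=V\}$. In each term of step (b), independence lets us fix the smaller variable and apply~\eqref{eq:tail} to the larger one.

Since $\alpha^2+\beta^2=1$, the two integrals add up to $\int_t^\infty g_\alpha g_\beta\,dr$. For the same reason $\alpha^{-2}+\beta^{-2}=(\alpha\beta)^{-2}$, so $g_\alpha g_\beta=\sqrt{2/\pi}\,g_{\alpha\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $S=\sup_{\Prob\in\mathcal M}\E^j_i$, definition~\eqref{eq:def} reads $\mathcal R^j_i=\inf\{\delta>0\mid\delta\ge S-c\}=\max\{S-c,0\}$. This is~\eqref{eq:risk}.

To prove~\eqref{eq:closed}, fix $\Prob\in\mathcal M$ and first let $0<|\rho|<1$. Set
\[
u=\rho\,\frac{y_i}{\sigma_i},\qquad v=\frac{y_j}{\sigma_j}-u,\qquad t=\sqrt2\,|\rho|\,\delta^* .
\]
The variables $u$ and $v$ are centered and jointly Gaussian, with $\E[uv]=\rho^2-\rho^2=0$. They are therefore independent, with standard deviations $\alpha=|\rho|$ and $\beta=\rho'$. The failure event $\{|y_i|>\bar\delta\}$ equals $\{|u|>t\}$. Lemma~\ref{lem:max} and~\eqref{eq:cdf} give
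\[
\E\big[\,|y_j|;\,|y_i|>\bar\delta\,\big]
=\sqrt{\frac2\pi}\,\sigma_j\left[|\rho|\,e^{-(\delta^*)^2}h\Big(\frac{|\rho|\,\delta^*}{\rho'}\Big)+1-h\Big(\frac{\delta^*}{\rho'}\Big)\right].
\]
Because $h$ is odd, we may replace both occurrences of $|\rho|$ by $\rho$. Dividing by $\Prob[|y_i|>\bar\delta]=1-h(\delta^*)$ gives~\eqref{eq:closed}.

If $\rho=0$, then $y_j$ is independent of $y_i$, and both sides of~\eqref{eq:closed} equal $\sqrt{2/\pi}\,\sigma_j$. If $|\rho|=1$, then $|y_j|=\sigma_j|y_i|/\sigma_i$ almost surely, and \eqref{eq:tail} gives $\E[|y_j|;\,|y_i|>\bar\delta]=\sqrt{2/\pi}\,\sigma_j\,e^{-(\delta^*)^2}$, as required.
\end{proof}

\end{document}
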